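# Sample-Optimal Conditioning of Learned Molecular Dynamics via Equilibrium Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much trajectory data is needed to learn a Markov dynamics once and condition it later on arbitrary trajectory-level rewards. Exact conditioning of a learned model can need exponentially many samples in the horizon $T$, however the model is learned. We remove this obstruction at inference time by projecting the conditioned model onto path laws that do not overuse any set of transitions relative to equilibrium. From any model with one-step squared Hellinger error $\varepsilon^2$, we recover the true conditioned law with squared error $O(CT\tau\varepsilon^2)$. Here $C$ measures how well the data cover the individual transitions of the target, and $\tau\le T$ is its correlation time. The bound holds for all covered rewards simultaneously, does not involve the probability of the conditioning event, and is minimax optimal up to a universal constant. For factored rewards and bounded transition densities, we give a polynomial-time sampler that attains the optimal rate for unrestricted $\tau$ and needs no twist.

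## 1. Introduction

A learned surrogate for molecular dynamics (MD) is most useful when it can answer questions posed after training. Jiang (2026) proposes to learn a one-step model $\hat p$ of the transition density $p$, and then to impose a reward $r$ with twisted Sequential Monte Carlo (SMC). For an initial law $\nu$ and a bounded reward $r\ge0$, two path laws are involved:

$$
Q(x_{0:T})=\frac{\nu(x_0)r(x_{0:T})}{Z}\prod_{t=1}^Tp(x_{t-1},x_t),\qquad
\tilde Q(x_{0:T})=\frac{\nu(x_0)r(x_{0:T})}{\tilde Z}\prod_{t=1}^T\hat p(x_{t-1},x_t).\tag{1}
$$

The target is $Q$, but with infinitely many particles SMC returns the *plug-in* law $\tilde Q$. Jiang reports that this mismatch is the main limitation in several experiments. General perturbation bounds do not control it: they lose a power of $\|r\|_\infty/Z$, which is typically exponential in $T$ for tasks such as upsampling and inpainting.

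We ask whether separating learning from conditioning costs samples. The answer depends on how one conditions.

- **Exact conditioning has an exponential cost** (Section 4). On a family of problems solvable with $O(T^3)$ observed transitions, every method that learns a path law and then tilts it needs $\Omega(2^T)$.
- **Capped conditioning has no minimax cost** (Sections 5 and 6). With $n$ transitions and a model class $\mathcal M$, the minimax squared Hellinger error is of order
$$\min\{1,\ CT\tau\log|\mathcal M|/n\}.$$
One model, trained without the reward, attains this rate. Knowing the reward in advance does not improve it.
- **The case of unrestricted $\tau$ is tractable** for factored rewards and bounded transition densities (Section 7).

When $C$ and $\tau$ are bounded, the error is of order $T\log|\mathcal M|/n$, as in the standard bound for unconditional generation, even if $Z=e^{-\Theta(T)}$.

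## 2. Related Work

Twisted SMC has been used to condition diffusion models (Wu et al., 2023), language models (Zhao et al., 2024) and MD surrogates (Jiang, 2026). Its exactness guarantees concern the law defined by the model. Stability under a change of prior is studied by Sprungk (2020), with constants that diverge as $Z\to0$. Mandal et al. (2026) analyze tilting from samples, with constants exponential in the strength of the tilt.

Trendelkamp-Schroer & Noé (2016) combine equilibrium information with detailed balance to estimate rare transitions in discrete models, and Fan et al. (2026) learn twists from reversed relaxations. Corollary 1 uses the same physical idea. Chen & Ma (2026) quantify the value of equilibrium frames for one-step prediction. The hidden pair of swapped states in Theorem 1 appears there and goes back to Han et al. (2023).

Inference on a random pool of states is classical (Rust, 1997; Neal et al., 2003; Corenflos et al., 2022), as is entropic projection under capacity constraints (Benamou et al., 2015). Our contribution in Section 7 is a guarantee for their combination under model error, with no mixing assumption.

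**Offline reinforcement learning vs. conditioning.** Sampling from (1) is a KL control problem (Todorov, 2006). We borrow single-policy coverage and pessimism from offline reinforcement learning (Rashidinejad et al., 2021; Uehara & Sun, 2022), along with the idea of restricting density ratios (Zhan et al., 2022; Huang et al., 2024). The closest results we know are the fast rates of Hao et al. (2026) and Liu (2026) for tabular KL-regularized problems with bounded rewards and a known reference policy. Liu obtains the minimax rate up to logarithms at high temperature, and shows that the empirical plug-in estimator can fail.

Here the reference itself is unknown, the state space is general, and the reward may depend on the whole path. The error $\log(\hat p/p)$ may be infinite, and inference has access to one fitted model but no confidence set. Our impossibility result applies to every reward-independent learner.

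## 3. Statistical Ingredients

We identify laws with their densities relative to a fixed $\sigma$-finite measure on the standard Borel state space $\mathcal X$, and assume $Z>0$. Write $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$. This is jointly convex, and $\mathrm{TV}^2\le H^2\le\min\{2,\mathrm{KL}\}$ for probability laws.

An *edge* is a pair of frames. Training edges are i.i.d. from $m(x,y)=\mu(x)p(x,y)$. The main case is $\mu=\pi$, the Boltzmann law, but any distribution of starting frames is allowed. A path measure $R$ has *occupation measure*

$$\bar R=\frac1T\sum_{t=1}^TR_{t-1,t},$$

where $R_{t-1,t}$ is its marginal on $(x_{t-1},x_t)$.

**Definition 1** (Coverage). For $C\ge1$, the target is *$(C,\zeta)$-covered* if some set $A$ of paths satisfies $Q(A^c)\le\zeta$ and $\overline{\mathbf 1_AQ}\le Cm$. We say *$C$-covered* when $\zeta=0$.

Coverage concerns single transitions. The training data need not contain any trajectory resembling a draw from $Q$.

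**Definition 2** (Correlation time). $\tau(Q)$ is the least $\tau\ge1$ such that every path law $R$ satisfies

$$T\,H^2(\bar R,\bar Q)\le\tau\,\mathrm{KL}(R\|Q).\tag{2}$$

Data processing gives $\tau(Q)\le T$ for every $Q$. The next lemma, in the spirit of Marton (1996), explains the name.

**Lemma 1** (Mixing bounds the correlation time). *Suppose $Q$ is Markov and $\mathrm{Corr}_Q(f(X_t),g(X_{t+\ell}))\le1/2$ for all $t$ and all square-integrable $f,g$. Then $\tau(Q)\le16(\ell+1)$.*

For example, let $\nu=\mu=\pi$, let $a\le p(x,y)/\pi(y)\le b$, and let $r=\prod_tG_t(x_t)$ with $\gamma\le G_t\le1$. The forward and backward messages each vary by a factor of at most $b/(a\gamma)$, so $C\le(b/(a\gamma))^2$. The transitions of $Q$ have Doeblin constant $a/b$, so $\tau=O(b/a)$. Neither bound grows with $T$, although $Z$ can decay exponentially.

A *model* consists of a transition density $\hat p$ and an edge law $\hat m$. Typically $\hat m=\hat\mu\hat p$, where $\hat\mu$ is a generative model of static frames.

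**Definition 3** (Accuracy). The model is *$\eta$-accurate* if there is a set $B$ of edges such that $p,\hat p>0$ and $m/2\le\hat m\le2m$ outside $B$, and

$$m(B)\le\eta,\qquad\hat m(B)\le\eta,\qquad\int_{B^c}\log^2(\hat p/p)\,dm\le\eta.$$

The set $B$ is unknown to our procedures, and the model may be arbitrarily wrong on it.

**Lemma 2** (Hellinger accuracy suffices). *The model is $32H^2(m,\hat m)$-accurate in each of these cases:*

*(i) $m=\mu p$ and $\hat m=\hat\mu\hat p$, for probability laws $\mu,\hat\mu$ and Markov kernels $p,\hat p$;*

*(ii) $m=wp$ and $\hat m=w\hat p$, for arbitrary nonnegative functions $w,p,\hat p$ of the edge.*

In case (i), the triangle inequality gives

$$H^2(m,\hat m)\le2\,\mathbb E_\mu\mathrm{KL}\big(p(x,\cdot)\|\hat p(x,\cdot)\big)+2\,\mathrm{KL}(\mu\|\hat\mu).$$

These are the quantities controlled by conditional and marginal score matching (Song et al., 2021). Our results thus apply to the two diffusion models in Jiang (2026, Section 5). To handle a fixed initial frame, replace $\mu$ and $\hat\mu$ by their equal mixtures with $\delta_{x_0}$, which adds the one-step error at $x_0$.

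## 4. Take 1: condition the learned model exactly

For a path law $\mathbb L$, write $\mathbb L^r\propto r\,\mathbb L$.

**Theorem 1** (Exact conditioning needs exponentially many samples). *Let $T\ge30$ and $M=\lfloor2^T/1000\rfloor$. There are kernels $P_1,\dots,P_M$, reversible for the uniform law $\pi$ on $2M$ states, and rewards $r_i=\prod_{t=1}^TG_i(x_t)$ with $G_i\in\{\frac12,1,2\}$, such that the following hold for $\nu=\mu=\pi$.*

*(i) Under $P_i$, the targets for the rewards $1$ and $r_i$ are both $5$-covered.*

*(ii) Let any randomized learner map $n\le M/100$ training edges to a path law $\mathbb L$. Then for some $i$ and some $r\in\{1,r_i\}$, when the true kernel is $P_i$,*

$$\mathbb E\,\mathrm{TV}(\mathbb L^r,Q)\ge1/5.$$

The learner may know $\pi$ and the list of kernels, and $\mathbb L$ need not be Markov. The theorem therefore covers autoregressive models, joint diffusion models and Bayesian mixtures. Better twists or more particles do not change the limit $\mathbb L^r$.

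The mechanism is simple. To generalize, a model must assign mass to transitions it has not seen, and a few of those assignments are wrong. A reward can then favor paths that use a wrong transition $T$ times. Such paths use that transition far more often than equilibrium does, which suggests the remedy.

## 5. Take 2: cap transitions by their equilibrium frequency

Fix a capacity $\Lambda$ and define

$$F(R)=\mathrm{KL}(R\|\tilde Q),\qquad\mathcal K=\{R:\bar R\le\Lambda\hat m\}.\tag{3}$$

Minimizing $F$ over $\mathcal K$ is a convex problem that uses only the model and the reward. It returns $\tilde Q$ whenever $\tilde Q$ respects the cap. Here and below, the output is arbitrary if the problem is infeasible.

**Theorem 2** (Capped conditioning). *Let the model be $\eta$-accurate, let $Q$ be $(C,\zeta)$-covered, and let $\Lambda\ge8C$. If $\hat Q\in\mathcal K$ minimizes $F$ to within $\iota\ge0$, then*

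$$H^2(\hat Q,Q)\le10\zeta+40\Lambda T^2\eta+4\iota.$$

There is no dependence on $Z$, the dimension, or the range of the reward. On the family of Theorem 1, maximum likelihood gives $\eta=O(T/n)$ with high probability. Hence $O(T^3)$ samples suffice for any fixed accuracy.

## 6. Take 3: delete the most influential transitions

Theorem 2 does not benefit from a short correlation time. Spurious paths have small total mass, but they can fill the capacity of correctly modeled edges and so block true paths. We address this with one deletion step. For a set $D$ of edges, let

$$\mathcal K_D=\{R\in\mathcal K:\bar R(D)=0\},\qquad V(D)=\inf_{R\in\mathcal K_D}F(R).$$

Given $\eta>0$, choose $\hat D$ and $\hat Q$ such that

$$\hat m(\hat D)\le\eta,\qquad V(\hat D)\ge\sup_{\hat m(D)\le\eta}V(D)-\eta,\qquad\hat Q=\arg\min_{R\in\mathcal K_{\hat D}}F(R).\tag{4}$$

Thus we remove the small set of edges on which the capped solution relies most. It need not be the set where the model is wrong.

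**Theorem 3** (Sharp bound). *Let the model be $\eta$-accurate, let $Q$ be $(C,\zeta)$-covered, let $\Lambda\ge8C$, and put $\tau=\tau(Q)$. Then (4) satisfies*

$$H^2(\hat Q,Q)\le10\zeta+20\Lambda T\tau\eta.$$

*If $\zeta+\Lambda T\tau\eta\le1/4$, the estimate $\log\hat Z=\log\tilde Z-F(\hat Q)$ also satisfies*

$$|\log\hat Z-\log Z|\le T\sqrt{2C\eta}+3\zeta+10\Lambda T\tau\eta.$$

The procedure does not need to know $\tau$. Its Hellinger rate is optimal in all parameters jointly.

**Theorem 4** (Minimax rate). *There are universal constants $c,c'>0$ with the following properties.*

*(i) Let $\mathcal M$ be a finite class of pairs $(\mu,p)$ containing the truth. Fit it by maximum likelihood on $n$ edges, and apply (4) with $\Lambda=8C$ and $\eta=64\log(|\mathcal M|/\alpha)/n$. With probability at least $1-\alpha$, simultaneously for all $T,\nu,r$ whose target is $C$-covered,*

$$H^2(\hat Q,Q)\le c\,\frac{CT\,\tau(Q)\log(|\mathcal M|/\alpha)}{n}.$$

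*(ii) Let $C\ge216$ and $48\le\tau\le T$, and let $d\ge32$ and $n\ge1$ be integers. There are at most $2^d$ kernels, reversible for a common law $\pi=\mu=\nu$, and a single reward, such that every target is $C$-covered and has $\tau(Q)\le\tau$. Every estimator, even one that knows $\pi$ and the reward, satisfies*

$$H^2(\hat Q,Q)\ge c'\min\{1,\ CT\tau d/n\}$$

*with probability at least $1/2$ for one of these kernels.*

Barrier crossings are poorly covered by equilibrium data. Even short runs started on the barrier may contain almost only downhill steps. When the energy is known, coverage in either time direction is enough.

**Corollary 1** (One direction suffices). *Let $p$ be reversible for $\pi\propto e^{-U}$, with $U$ and $\mu$ known, and let $H^2(\mu p,\mu\hat p)\le\varepsilon^2$. Define*

$$w(x,y)=\max\{\mu(x),\ \mu(y)e^{U(y)-U(x)}\},\qquad
\check p(x,y)=\begin{cases}\hat p(x,y)&\text{if }w(x,y)=\mu(x),\\ \hat p(y,x)e^{U(x)-U(y)}&\text{otherwise.}\end{cases}$$

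*If the plug-in normalizer for $\check p$ is finite, then Theorems 2 and 3 hold for the model $(\check p,w\check p)$, with $\eta=64\varepsilon^2$ and with coverage measured against $\max\{m(x,y),m(y,x)\}$.*

For example, take a lazy Metropolis chain with $s$ states and maximum degree $h$, and let $\mu$ be uniform. Every target is then covered with $C=2sh$, whatever the barrier heights.

## 7. A Polynomial-Time Sampler

Let $\nu=\mu=\pi$ and $r=\prod_{t=1}^TG_t(x_{t-1},x_t)$. Write $k(x,y)=p(x,y)/\pi(y)$. We assume that we can draw equilibrium frames and evaluate an estimate $\hat k\ge0$, which need not be normalized. Its error is

$$\varepsilon^2=\iint\big(\sqrt{\hat k}-\sqrt k\big)^2\,d\pi\,d\pi.$$

**Algorithm 1** Capped Conditioning on Equilibrium Frames

**Require:** $\hat k$, potentials $G_t$, coverage bound $C$, pool size $N$, tolerance $\delta$

1. Draw independent frames $\xi_t^i\sim\pi$ for $0\le t\le T$ and $i\in[N]$.
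2. Evaluate $\hat k_{tij}=\hat k(\xi_{t-1}^i,\xi_t^j)$ and $G_{tij}=G_t(\xi_{t-1}^i,\xi_t^j)$.
3. Consider probability laws $R_1,\dots,R_T$ on $[N]^2$ whose adjacent marginals agree and which satisfy $R_t(i,j)\le32C\hat k_{tij}/N^2$. With $R_t(i)=\sum_jR_t(i,j)$, minimize to within $\delta^2$
$$\sum_iR_1(i)\log R_1(i)+\sum_{t,i,j}R_t(i,j)\log\frac{R_t(i,j)}{R_t(i)\,\hat k_{tij}G_{tij}}.$$
4. Draw the Markov chain $i_{0:T}$ with these pair marginals, and return $(\xi_t^{i_t})_{t=0}^T$.

**Theorem 5** (Sampling without twists). *Suppose $k\le W$ and $Q_{t-1,t}\le Cm$ for every $t$. For $\delta\in(0,1)$ and $N\ge8CWT^3/\delta^4$, the output law of Algorithm 1 is within*

$$203\,T\sqrt C\,\varepsilon+17\delta$$

*of $Q$ in total variation.*

Step 3 minimizes an explicit convex function over a polytope in $TN^2$ variables. The ellipsoid method does this in time polynomial in $T$, $N$, $\log(1/\delta)$ and the bit length of the inputs (Grötschel et al., 1988). The order $T\sqrt C\varepsilon$ cannot be improved; see the end of Appendix A.4.

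## 8. Conclusion

Learning a dynamics once and conditioning it later is statistically optimal, provided the conditioning respects the frequencies with which transitions occur in the data. Exact conditioning can be exponentially worse. The static model has a precise role in this result: it supplies the capacities.

Some limitations remain. Coverage is an assumption about the unknown target, and the cap also suppresses real pathways that violate it. We have no efficient algorithm for (4), so we attain the improvement from $T^2$ to $T\tau$ only statistically. Algorithm 1 needs density-ratio evaluations, and its cost grows with $W$, which can be large at short lags in high dimension.

## A. Proof Details

Appendices A.1–A.5 contain the proofs for Sections 3–7, in that order.

### A.1. Omitted Proofs from Section 3

*Proof of Lemma 1.* Let $K=\mathrm{KL}(R\|Q)<\infty$. Split the edges $(X_{t-1},X_t)$ into classes according to $t$ modulo $\ell+1$, and let $Y_1,\dots,Y_J$ be one class. Under $Q$ this sequence is Markov, and functions of consecutive terms have correlation at most $1/2$. In this proof, subscripts denote marginals of this sequence. We claim that

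$$\sum_jH^2(R_j,Q_j)\le16K.\tag{5}$$

For $J=1$ this is data processing. For $J\ge2$, put $g_j=\sqrt{dR_j/dQ_j}(Y_j)$. The chain rule and convexity of KL, applied forward and then backward in time, give

$$\sum_{j\ge2}\mathrm{KL}(R_{j-1,j}\|g_{j-1}^2Q_{j-1,j})\le K,\qquad\sum_{j\ge2}\mathrm{KL}(R_{j-1,j}\|g_j^2Q_{j-1,j})\le K.$$

By $H^2\le\mathrm{KL}$ and the triangle inequality, $\sum_{j\ge2}\mathbb E_Q(g_{j-1}-g_j)^2\le4K$. The correlation bound gives

$$\mathbb E_Q(g_{j-1}-g_j)^2\ge\tfrac12(\mathrm{Var}_Q\,g_{j-1}+\mathrm{Var}_Q\,g_j),$$

so $\sum_j\mathrm{Var}_Q\,g_j\le8K$. Since $H^2(R_j,Q_j)=2(1-\mathbb E_Qg_j)\le2\,\mathrm{Var}_Q\,g_j$, we obtain (5). Summing over the classes and using convexity of $H^2$ proves (2). □

*Proof of Lemma 2.* Let $a,b\ge0$. If $a>0$ and $b/a\in[\frac12,2]$, then

$$a\log^2(b/a)\le8(\sqrt a-\sqrt b)^2.$$

Otherwise call $(a,b)$ *bad*. In that case $\max\{a,b\}\le12(\sqrt a-\sqrt b)^2$.

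Put $\varepsilon^2=H^2(m,\hat m)$. In case (ii), take $B$ to be the set where $(m,\hat m)$ is bad. The two inequalities give the claim.

In case (i), also include the edges where $(\mu(x),\hat\mu(x))$ is bad. Since $H^2(\mu,\hat\mu)\le\varepsilon^2$, both $m(B)$ and $\hat m(B)$ are at most $24\varepsilon^2$. Outside $B$ we have $\log(\hat p/p)=\log(\hat m/m)-\log(\hat\mu/\mu)$. Its square integrates against $m$ to at most $2(8+8)\varepsilon^2$. □

### A.2. Omitted Proofs from Section 4

*Proof of Theorem 1.* Let $\mathcal X=[M]\times\{+,-\}$, and call the first coordinate the *site*. Let $\sigma_i$ be the deterministic kernel that swaps $(i,+)$ with $(i,-)$ and fixes all other states. Let $\sigma_0$ be the identity, and let $\Pi$ draw a fresh state from $\pi$. Define

$$P_i=(1-\gamma)\sigma_i+\gamma\Pi,\qquad\gamma=\frac1{10T},\qquad0\le i\le M.$$

These kernels are symmetric. Write $\mathbb P_i$ for their stationary path laws. Set $G_i(i,+)=2$, $G_i(i,-)=\frac12$, and $G_i=1$ elsewhere.

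**Part (i).** The target for reward $1$ is $1$-covered. For $r_i$, Jensen's inequality gives $Z\ge1$, because $\mathbb E_\pi\log G_i=0$.

Between two uses of $\Pi$, the chain $P_i$ either avoids site $i$ or alternates there. The product of $G_i$ over such a stretch is at most $2$. Hence, from any starting state, the expected product along $s$ steps is at most $2(1+\gamma)^s$.

Given $(X_{t-1},X_t)$, the reversed past and the future are independent $P_i$-chains. Therefore

$$\frac{Q_{t-1,t}}{m}=\frac{\mathbb E[r_i\mid X_{t-1},X_t]}Z\le4(1+\gamma)^T<5.$$

**Part (ii).** The kernels $P_i$ and $P_0$ differ only at site $i$. Thus the two laws of the training data are within $n/M\le0.01$ in total variation, and $\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le T/M\le0.001$.

Run the learner on data from $P_0$. Let $\omega_j$ be the constant path at $(j,+)$, and define

$$J=\{j:\mathbb L(\omega_j)<1/(8M)\},\qquad f=\mathbb E|J|/M.$$

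Since $\mathbb P_0(\omega_j)\ge0.45/M$, we have $\mathrm{TV}(\mathbb L,\mathbb P_0)\ge0.325|J|/M$. Under $P_i$, the expected error for reward $1$ is therefore at least $0.325f-0.011$. This exceeds $1/5$ if $f\ge3/4$.

Now suppose $f<3/4$. Let $E_i$ be the event that the path visits site $i$ at a time in $\{1,\dots,T\}$. If $i\notin J$, then $r_i(\omega_i)\mathbb L(\omega_i)\ge2^T/(8M)\ge125$, while $r_i=1$ outside $E_i$. So $\mathbb L^{r_i}(E_i)\ge0.99$. By part (i), the true target gives $E_i$ probability at most $5T/M\le0.001$. The expected error for $r_i$ under $P_i$, averaged over $i$, is thus at least $0.98(1-f)-0.01>1/5$. □

### A.3. Omitted Proofs from Section 5

The proofs of Theorems 2 and 3 use only (1), Definitions 1–3 and finiteness of the normalizers. They do not require $\nu,p,\hat p,m,\hat m$ to be normalized.

Let $B$ be as in Definition 3, put $\Delta=\log(\hat p/p)$ outside $B$, and write $\tau=\tau(Q)$. If $\bar R(B)=0$ and $\bar R$ is bounded by a multiple of $m$, then $\Delta$ is $\bar R$-integrable and (1) gives

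$$F(R)=\mathrm{KL}(R\|Q)-T\int\Delta\,d\bar R+\log(\tilde Z/Z).\tag{6}$$

The last term may be enormous, but it cancels when two such laws are compared.

**Lemma 3** (Comparison). *Suppose $\bar R(B)=\bar R'(B)=0$ and $\bar R,\bar R'\le Lm$. Put $K=\mathrm{KL}(R\|Q)$ and $K'=\mathrm{KL}(R'\|Q)$, and assume $K'<\infty$. Then*

$$F(R)-F(R')\ge\tfrac12K-\tfrac32K'-4LT\tau\eta.$$

*Proof.* By (6) we may assume $K<\infty$. Write $\bar R=um$ and $\bar R'=u'm$, and factor $u-u'=(\sqrt u+\sqrt{u'})(\sqrt u-\sqrt{u'})$. Cauchy–Schwarz, the triangle inequality through $\bar Q$, and (2) give

$$
\begin{aligned}
T\Big|\int\Delta\,(u-u')\,dm\Big|&\le2T\sqrt{L\eta}\;H(\bar R,\bar R')\\
&\le2\sqrt{LT\tau\eta}\,\big(\sqrt K+\sqrt{K'}\big)\\
&\le\tfrac12(K+K')+4LT\tau\eta.
\end{aligned}
$$

Now apply (6) to both laws. □

**Lemma 4** (Pruning). *For a set $D$ of edges, suppose $\kappa:=\zeta+CT(\eta+2\hat m(D))\le1/2$. Then there is a path law $Q^D$ that avoids $B\cup D$ and satisfies*

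$$\overline{Q^D}\le2Cm,\qquad\overline{Q^D}\le4C\hat m,\qquad\mathrm{KL}(Q^D\|Q)\le2\kappa.$$

*Proof.* Let $E$ consist of the paths in the set $A$ of Definition 1 that use no edge of $B\cup D$. Since $m(B\cup D)\le\eta+2\hat m(D)$, a union bound gives $Q(E^c)\le\kappa$.

Take $Q^D=Q(\cdot\mid E)$. The occupation bounds follow from $Q(E)\ge1/2$ and from $m\le2\hat m$ outside $B$. Finally, $\mathrm{KL}(Q^D\|Q)=-\log Q(E)\le2\kappa$. □

In particular, under this hypothesis $\tilde Z>0$, $Q^D\in\mathcal K_D$ and $F(Q^D)<\infty$.

*Proof of Theorem 2.* Since $H^2\le2$, we may assume $\zeta+\Lambda T^2\eta\le1/4$. Lemma 4 with $D=\emptyset$ then shows that $F(\hat Q)<\infty$.

**Separating the spurious paths.** Write $\hat Q=(1-b)R+bR^\dagger$, where $R$ is carried by paths that avoid $B$ and $R^\dagger$ by paths that use $B$. The cap gives $b\le\Lambda T\eta\le1/4$, and hence $\bar R\le4\Lambda m$.

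Let $D$ be the set of edges on which the second component takes more than half the capacity:

$$D=\{b\,\overline{R^\dagger}>\Lambda\hat m/2\}.$$

Then $\hat m(D)\le2b/\Lambda\le2T\eta$. Lemma 4 applies with $\kappa\le\zeta+5CT^2\eta\le\zeta+\Lambda T^2\eta$.

**Replacing the remaining paths.** Consider $R'=(1-b)Q^D+bR^\dagger$. On $D$, its occupation measure is at most that of $\hat Q$. Outside $D$, it is at most $(4C+\Lambda/2)\hat m\le\Lambda\hat m$. So $R'\in\mathcal K$.

In each of the two mixtures the components have disjoint supports, so the contribution of $R^\dagger$ cancels:

$$\iota\ge F(\hat Q)-F(R')=(1-b)\big(F(R)-F(Q^D)\big).$$

Lemma 3, with $L=4\Lambda$ and $\tau\le T$, gives

$$\mathrm{KL}(R\|Q)\le4\iota+6\kappa+32\Lambda T^2\eta.$$

By convexity, $H^2(\hat Q,Q)\le\mathrm{KL}(R\|Q)+2b\le4\iota+6\zeta+40\Lambda T^2\eta$. □

### A.4. Omitted Proofs from Section 6

We use Theorems 2.1 and 2.2 of Csiszár (1975). If a convex set of laws is closed in total variation and $F$ is finite somewhere on it, then $F$ has a minimizer $\hat Q$ on that set, and every $R$ in the set satisfies

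$$\mathrm{KL}(R\|\hat Q)\le F(R)-F(\hat Q).\tag{7}$$

*Proof of Theorem 3.* We may assume $\zeta+\Lambda T\tau\eta\le1/4$. Lemma 4 then applies to every $D$ with $\hat m(D)\le\eta$, and its conclusions hold with

$$\kappa=\zeta+\tfrac38\Lambda T\eta.$$

By (6), the values $F(Q^D)$ are uniformly bounded. Thus $\hat D$ exists, and so does $\hat Q$. Put $Q'=Q^{\hat D}$, which belongs to both $\mathcal K_{\hat D}$ and $\mathcal K_B$.

Every $R\in\mathcal K_B$ has $\bar R\le2\Lambda m$, so Lemma 3 gives

$$V(B)\ge F(Q')-3\kappa-8\Lambda T\tau\eta.$$

The unknown set $B$ is one of the candidates in (4). Hence $F(\hat Q)=V(\hat D)\ge V(B)-\eta$. Together with (7), this yields

$$\mathrm{KL}(Q'\|\hat Q)\le F(Q')-F(\hat Q)\le3\kappa+8\Lambda T\tau\eta+\eta.\tag{8}$$

Using the triangle inequality and $\Lambda\ge8$,

$$
\begin{aligned}
H^2(\hat Q,Q)&\le2\,\mathrm{KL}(Q'\|\hat Q)+2\,\mathrm{KL}(Q'\|Q)\\
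&\le10\kappa+16\Lambda T\tau\eta+2\eta\le10\zeta+20\Lambda T\tau\eta.
\end{aligned}
$$

For the normalizer, (6) gives

$$\log\hat Z-\log Z=T\int\Delta\,d\bar Q'-\mathrm{KL}(Q'\|Q)+\big(F(Q')-F(\hat Q)\big).$$

The first term has absolute value at most $T\sqrt{2C\eta}$, by Cauchy–Schwarz. The second lies in $[-2\kappa,0]$. The third is nonnegative and bounded by (8). □

*Proof of Theorem 4.* **Part (i).** By Markov's inequality for the square root of the likelihood ratio, a candidate $m'$ has likelihood at least that of $m$ with probability at most $e^{-nH^2(m,m')/2}$. A union bound gives $H^2(m,\hat m)\le2\log(|\mathcal M|/\alpha)/n$ with probability at least $1-\alpha$. This event does not depend on $T$, $\nu$ or $r$. Apply Lemma 2 and Theorem 3.

**Part (ii): the kernels.** Put

$$a=\frac{108}C,\qquad\ell=\Big\lfloor\frac\tau{48}\Big\rfloor,\qquad\gamma^2=\min\Big\{\frac1{4\ell^2},\ \frac d{100an}\Big\}.$$

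The state space consists of one state $o$ and the set $\mathcal A=[2d]\times\{\pm1\}\times\{0,1\}$. We call the three coordinates *sector*, *spin* and *color*. Let $\pi(o)=1-a$, and let $\pi=a/(8d)$ on $\mathcal A$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{d/8}$ vectors $\vartheta\in\{\pm\gamma\}^d$ with pairwise Hamming distance at least $d/8$. For each one, put $\theta=(\vartheta,-\vartheta)$ and

$$P_\theta=\tfrac13(S_\theta+\Pi_{\mathcal A}+\Pi).$$

Here $S_\theta$ keeps the sector $s$ and the color, and keeps the spin with probability $(1+\theta_s)/2$. From $\mathcal A$, the kernel $\Pi_{\mathcal A}$ draws a uniform state of $\mathcal A$. Both fix $o$. The kernel $\Pi$ draws from $\pi$. All three are reversible for $\pi$.

**The reward.** Divide the times $0,\dots,T$ into $J=\lfloor(T+1)/(\ell+1)\rfloor\ge T/(4\ell)$ consecutive *long* blocks of $\ell+1$ times each, followed by singleton blocks. The reward is the indicator that the path stays in $\mathcal A$, is constant on each block, and has color $j\bmod2$ on block $j$. This reward is factored.

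All transitions within $\mathcal A$ that change color have the same probability, so the blocks are independent under $Q_\theta$. A singleton block is uniform on the $4d$ states of its color. On a long block, the spin is uniform and the sector has law

$$q_\theta(s)\propto(1+\beta\theta_s)^\ell,\qquad\beta=\Big(1+\frac{1+a}{4d}\Big)^{-1}\in[\tfrac12,1].$$

Let $\rho=((1+\beta\gamma)/(1-\beta\gamma))^\ell$. Since $\gamma\le1/(2\ell)$, we have $1+\ell\gamma\le\rho\le3$. The two values of $q_\theta$ are $\rho/(d(1+\rho))$ and $1/(d(1+\rho))$.

**Coverage and correlation time.** Each frame takes any given value with probability at most $3/(4d)$. Within a block, $m(x,x)\ge a/(96d)$. Between blocks, $m(x,y)\ge a/(192d^2)$. In both cases $Q_{t-1,t}\le(108/a)m=Cm$.

Frames $\ell+1$ steps apart are independent, so Lemma 1 gives $\tau(Q_\theta)\le16(\ell+2)\le\tau$.

**Separation.** Distinct parameters differ in at least $d/4$ sectors. Therefore

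$$H^2(q_\theta,q_{\theta'})\ge\frac{(\sqrt\rho-1)^2}{4(1+\rho)}\ge\frac{\ell^2\gamma^2}{144}.$$

Hellinger affinities multiply over independent blocks, and $\ell\ge\tau/96$. Thus, for a universal $c''>0$,

$$H^2(Q_\theta,Q_{\theta'})\ge2\big(1-e^{-J\ell^2\gamma^2/288}\big)\ge c''\min\{1,\ CT\tau d/n\}.$$

**Information.** Convexity of KL and the $\chi^2$ bound for two Bernoulli laws give

$$\mathrm{KL}(m_\theta\|m_{\theta'})\le\frac a3\cdot\frac{4\gamma^2}{1-\gamma^2}\le2a\gamma^2.$$

The laws of the full sample are therefore within $d/50$ of each other in KL. By Fano's inequality, every rule misidentifies $\theta$ with average probability at least

$$1-\frac{d/50+\log2}{(d/8)\log2}\ge\frac12.$$

An estimator closer to $Q_\theta$ than half the minimum Hellinger separation would identify $\theta$. This proves (ii). □

**Remark.** The same family has $\mathrm{TV}(Q_\theta,Q_{\theta'})\ge\mathrm{TV}(q_\theta,q_{\theta'})\ge\ell\gamma/32$. Taking $\tau=T$ gives a total variation lower bound of order $\min\{1,T\sqrt{Cd/n}\}$ under the hypotheses of Theorem 5. Maximum likelihood has $\varepsilon^2=O(d/n)$ here, so this matches Theorem 5.

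*Proof of Corollary 1.* Detailed balance gives $w(x,y)p(x,y)=\max\{m(x,y),m(y,x)\}$. At each edge $(x,y)$, the pair $(wp,w\check p)$ equals the pair $(\mu p,\mu\hat p)$ evaluated either at $(x,y)$ or at $(y,x)$. Hence $H^2(wp,w\check p)\le2\varepsilon^2$. Apply Lemma 2(ii). □

### A.5. Omitted Proofs from Section 7

**Lemma 5** (Variance on a pool). *Let $J\le T+1$ and*

$$0\le\phi(y_{1:J})\le\prod_{j=1}^Jh_j(y_j\mid y_{<j}),\qquad0\le h_j\le\Gamma,\qquad\int h_j(y\mid y_{<j})\,\pi(dy)\le1.$$

*Let $\Psi$ be the average of $\phi$ over all $N^J$ selections from $J$ independent pools of $N$ i.i.d. draws from $\pi$. Then, with $v=(1+\Gamma/N)^{T+1}-1$,*

$$\mathbb E\Psi\le1,\qquad\mathrm{Var}\,\Psi\le v,\qquad\mathbb E[\Psi\mathbf 1_{\Psi>2}]\le2v.$$

*Proof.* For $S\subseteq[J]$, let $\phi_S$ be $\phi$ with the coordinates outside $S$ integrated out. Bound $h_j$ by $\Gamma$ for $j\in S$, and integrate the other coordinates in decreasing order. This gives $\phi_S\le\Gamma^{|S|}$, and in particular $\mathbb E\Psi=\int\phi\le1$.

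Two independent uniform selections agree exactly on $S$ with probability at most $N^{-|S|}$. The corresponding terms of $\Psi$ are independent if $S=\emptyset$. Otherwise their covariance is at most $\int\phi_S^2\le\Gamma^{|S|}$. Summing over nonempty $S$ bounds the variance.

Finally, $\Psi\le2(\Psi-\mathbb E\Psi)^2$ whenever $\Psi>2$. □

*Proof of Theorem 5.* Let $f$, $q_t$ and $q_{t-1,t}$ be the densities of $Q$ and its marginals relative to products of $\pi$. Then $q_0\le C$ and $q_{t-1,t}\le Ck\le CW$. Set

$$\alpha=\frac{\delta^2}{T+1},\qquad\Gamma=\frac{CW}\alpha,\qquad f^\circ=f\prod_{t=0}^T\mathbf 1\{q_t(x_t)\ge\alpha\}.$$

The truncation removes mass at most $\delta^2$. The law $Q$ is Markov, and its forward and backward transition densities from any retained state are at most $\Gamma$. Our choice of $N$ gives $(T+1)\Gamma/N\le\delta^2/(2T)$, so $v\le\delta^2/T$ in Lemma 5.

**The true law on the pool.** Give each index path $i_{0:T}$ the mass

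$$\Phi(i_{0:T})=N^{-(T+1)}f(\xi_0^{i_0},\dots,\xi_T^{i_T}).$$

Define $\Phi^\circ$ in the same way from $f^\circ$, and write $|\Phi|$ for the total mass. Viewed as a random measure on trajectories, $\Phi$ has mean $Q$. Applying Lemma 5 to $f^\circ$ gives

$$\mathbb E\big||\Phi|-1\big|\le2\delta^2+\sqrt v\le3\delta.\tag{9}$$

**Coverage passes to the pool.** Write

$$\Phi^\circ(i_{t-1}=i,\ i_t=j)=N^{-2}q_{t-1,t}(\xi_{t-1}^i,\xi_t^j)\,\Psi_{tij},$$

with $\Psi_{tij}=0$ if the pair density vanishes. Conditionally on these two frames, $\Psi_{tij}$ has the form in Lemma 5: use the backward transitions before time $t-1$ and the forward transitions after time $t$.

Let $A$ be the set of index paths that survive the truncation and use no edge with $\Psi_{tij}>2$. A union bound gives

$$\mathbb E\,\Phi(A^c)\le\delta^2+2Tv\le3\delta^2.$$

Regard the pool as a layered state space, with transition weights $k_{tij}=k(\xi_{t-1}^i,\xi_t^j)$ and $\hat k_{tij}$ and edge measures

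$$m^\xi=\frac{k_{tij}}{TN^2},\qquad\hat m^\xi=\frac{\hat k_{tij}}{TN^2}.$$

On the event $|\Phi|\ge1/2$, the target $Q^\xi=\Phi/|\Phi|$ is $(4C,2\Phi(A^c))$-covered by $m^\xi$. By Lemma 2(ii), the model is $\eta^\xi$-accurate with $\eta^\xi=32H^2(m^\xi,\hat m^\xi)$, and $\mathbb E\eta^\xi=32\varepsilon^2$.

**Applying Theorem 2.** Among laws with given consecutive pair marginals, the Markov law has the largest entropy. Since the reward is factored, Step 3 therefore solves (3) on the pool with $\Lambda=32C$ and $\iota=\delta^2$. Call its solution $\hat Q^\xi$. Theorem 2 and Jensen's inequality give

$$\mathbb E\big[\mathrm{TV}(\hat Q^\xi,Q^\xi)\mathbf 1_{|\Phi|\ge1/2}\big]\le\sqrt{64\delta^2+40960\,CT^2\varepsilon^2}\le8\delta+203\,T\sqrt C\varepsilon.$$

The output law is $\mathbb E\hat Q^\xi$, while $Q=\mathbb E\Phi$. Their total variation distance exceeds the last bound by at most

$$\mathbb E\big||\Phi|-1\big|+\Pr(|\Phi|<1/2),$$

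which is at most $9\delta$ by (9) and Markov's inequality. □
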